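# Tight Exponents for Rectilinear Clustering under SETH and ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the exponent in the running time of algorithms for the $k$-center problem under the $L_\infty$ metric, whose decision version is to cover $n$ points by $k$ unit cubes. For points in a strip of fixed integer width $l$ in $\mathbb R^d$, with $d\ge2$ fixed, we give an algorithm with exponent $d\,l^{d-1}+O(l^{d-3/2})$. This halves the leading term for the Strip Algorithm used by Agarwal and Procopiuc. We show that, under the Strong Exponential Time Hypothesis (SETH), the exponent is at least $d\,l^{d-1}-O(l^{d-2})$. For unrestricted inputs we show that the exponent is $\Theta(d\,k^{1-1/d})$, with constants independent of $d$. This second lower bound assumes the Exponential Time Hypothesis (ETH), holds for each fixed $d\ge3$ as $k$ grows, and extends to $(1+\epsilon)$-approximation.

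## 1 Introduction

Agarwal and Procopiuc [1] solve the $k$-center problem in fixed dimension $d$ in time $n^{O(k^{1-1/d})}$. They cut space into thin strips and solve each strip with an algorithm of Gonzalez [9]. One advantage they point out is the small constant in their exponent, which is $8\sqrt k+10$ in the rectilinear plane. In this paper we ask how small such constants can be made.

**Problem statement and our model.** Distances are measured in the $L_\infty$ metric, and cubes are closed and axis-parallel. Given a set $S$ of $n\ge2$ points in $\mathbb R^d$ and an integer $k\le n$, the *$k$-center problem* asks for $k$ congruent cubes of smallest side that cover $S$. The optimal side is a distance between two input points, so binary search leads to the *decision problem*: can $S$ be covered by $k$ unit cubes? A *strip of width $l$* is the set $\mathbb R\times[0,l)^{d-1}$, where $l\ge2$ is an integer.

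Our upper bounds count arithmetic operations, including rounding. Our lower bounds use two hypotheses [11, 12] about formulas with $\nu$ variables. ETH states that for some $\delta>0$, 3-SAT has no $O(2^{\delta\nu})$-time algorithm. SETH states that for every $\delta>0$ there is a $q$ such that $q$-SAT has no $O(2^{(1-\delta)\nu})$-time algorithm.

**Previous results.** The Strip Algorithm [1, 9] stores up to $2l^{d-1}-1$ cubes, each determined by $d$ points. Its exponent is therefore $2d\,l^{d-1}+O(1)$.

Marx [14] proved that the planar rectilinear problem is W[1]-hard. Building on Marx and Sidiropoulos [15], Chitnis and Saurabh [7] and Blank et al. [4] ruled out time $F(k)\,n^{o(k^{1-1/d})}$ under ETH for the discrete and the continuous Euclidean problem, respectively. Cáceres et al. [6] gave Gap-ETH lower bounds for approximation schemes based on shifting. These results fix $d$ and leave the constant in the exponent unspecified. With $d$ as the parameter, Cabello et al. [5] showed that rectilinear 4-center is W[1]-hard, and that Euclidean 2-center has no $n^{o(d)}$-time algorithm under ETH.

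To our knowledge, neither the leading constant for strips nor the joint dependence of the exact rectilinear problem on $d$ and $k$ was known.

**Our results.** Our main result determines the leading constant for strips in every fixed dimension $d\ge2$. The decision problem can be solved in time
$$l^{O(l^{d-1})}\,n^{d\,l^{d-1}+O(l^{d-3/2})}$$
(Section 2.1). Under SETH there is a constant $c_d$ such that, for every fixed $l>c_d$ and every function $F$, it cannot be solved in time $F(k)\,n^{d(l-c_d)^{d-1}}$ (Section 4). In the plane, the exponent $4l+O(1)$ can thus be lowered to $2l+O(\sqrt l)$, but under SETH not below $2l-O(1)$.

For unrestricted inputs we give an $n^{c_1dk^{1-1/d}}$-time algorithm (Section 2.2). Under ETH, for no $d\ge3$ is there a $(1+\epsilon)$-approximation algorithm with running time $F(k)\,(n/\epsilon)^{c_0dk^{1-1/d}}n^{O(1)}$ (Section 5). Here $c_0,c_1>0$ are absolute constants.

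Both lower bounds rest on the *cable* of Section 3. This is a single chain of cubes that transmits $d$ independent numbers, and so uses every degree of freedom of every cube. Cables can be packed with density arbitrarily close to one.

Several other ingredients are borrowed. Storing a number in a cycle of slightly displaced squares comes from Marx [14]. Grouping Boolean variables into words follows [16], and checking clauses along parallel tracks follows [13]. The checksum of Section 4 uses the principle of Berger codes [3]. Beneš networks [2] were used for ETH lower bounds in [8].

## 2 The Algorithms

A unit cube is *canonical* if each coordinate of its lowest corner equals the same coordinate of some input point. There are at most $n^d$ canonical cubes, and some smallest cover $\mathcal C$ of $S$ consists of them. Fix such a cover. An exchange of cubes gives the following.

**Lemma 2.1** *A union of $t$ unit cubes contains at most $t$ cubes of $\mathcal C$. In particular, a unit grid cell meets at most $3^d$ cubes of $\mathcal C$.*

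For $C=\prod[a_i,a_i+1]$, let $z(C)$ be the unique integer point with $a_i<z_i\le a_i+1$ for all $i$. For an integer $t$, the cube lies in $\{x_i<t\}$ if $z_i<t$, and in $\{x_i\ge t\}$ if $z_i>t$.

### 2.1 The Decision Procedure in a Strip

In this subsection hidden constants depend on $d$. We sweep the strip with a front that is allowed to bend.

The half-open unit grid on the cross-section divides the strip into $l^{d-1}$ *rows*, which we order lexicographically. A *front* $\phi$ assigns an integer to each row. It *sweeps* the points of that row whose first coordinate is smaller than this integer. It *cuts* a cube that meets both the swept and the unswept part of the strip.

Let $r=\lceil\sqrt l\rceil$ and $I_j=\{jr+1,\dots,(j+1)r\}$. Among the fronts with values in $I_j$, let $\phi_j$ be one that cuts the fewest cubes of $\mathcal C$.

**Lemma 2.2** *A front that equals $\phi_{j+1}$ on an initial segment of the rows, and $\phi_j$ on the rest, cuts at most $s=l^{d-1}+O(l^{d-3/2})$ cubes of $\mathcal C$.*

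**Proof:** Let $R_1$ be the initial segment and $R_2$ the rest. Call a row *exposed* if it touches the boundary of the strip or a row of the other class. The ranks of two touching rows differ by at most $d\,l^{d-2}$, so $O(l^{d-2})$ rows are exposed.

Let $\kappa_i(\phi)$ count the cubes cut by $\phi$ that lie within the rows of $R_i$. It depends only on the values of $\phi$ on $R_i$. Every other cut cube meets an exposed row. If $\phi$ has values in $I_j\cup I_{j+1}$, Lemma 2.1 bounds the number of these other cubes by some $E=O(r\,l^{d-2})$.

The $r$ constant fronts with a value in $I_j$ cut disjoint sets of cubes. The cubes counted by $\kappa_i$ for these fronts lie in a union of $(r+1)|R_i|$ unit cubes. Hence one of these fronts has $\kappa_i\le(1+1/r)|R_i|$. Substituting it for $\phi_j$ on $R_i$ cannot reduce the number of cut cubes, so
$$\kappa_i(\phi_j)\le(1+1/r)|R_i|+E .$$
The same holds for $\phi_{j+1}$. The front in the lemma therefore cuts at most $(1+1/r)\,l^{d-1}+3E$ cubes. □

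**Decision Algorithm.** After splitting $S$ at gaps longer than 1, we may assume that the first coordinates lie in $[0,n]$. We build a graph whose nodes are pairs $(\phi,A)$. Here $\phi$ has values in $I_j\cup I_{j+1}$ for some $-1\le j\le n$, and $A$ is a set of at most $s$ canonical cubes.

An edge advances $\phi$ in one row by at most $2r$. It buys a set $B$ of at most $2r3^d$ canonical cubes, at cost $|B|$, such that $A\cup B$ covers the newly swept input points. It then keeps a subset of $A\cup B$. We compute a cheapest path from a node with $A=\emptyset$ and no input point swept to a node with all input points swept.

The cubes bought on any such path cover $S$. Conversely, follow the fronts of Lemma 2.2. Buy each cube of $\mathcal C$ when the swept part first meets it, and keep it while it is cut. This gives a path of cost $|\mathcal C|$.

There are $O(n)(2r)^{l^{d-1}}(n^d+1)^s$ nodes, each with $2^{O(s)}n^{O(r)}$ outgoing edges. We obtain the following.

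**Theorem 2.3** *For fixed $d\ge2$, a smallest cover by unit cubes of $n$ points in a strip of width $l$ can be computed in time $l^{O(l^{d-1})}\,n^{d\,l^{d-1}+O(l^{d-3/2})}$.*

**Remark 2.4** In the plane, let $k\ge2$ and $l=\lceil\sqrt k\rceil$, and apply shifting [10]. Some residue class modulo $l$ contains $z_2(C)$ for at most $\sqrt k$ squares of the cover. We guess these squares and solve the remaining strips separately. This solves planar $k$-center in time $k^{O(\sqrt k)}n^{4\sqrt k+O(k^{1/4})}$.

### 2.2 The Decision Procedure in $\mathbb R^d$

Here all constants are absolute. In place of a balanced separator, as in [17], we use one hyperplane that may be very unbalanced.

**Lemma 2.5** *Let $|\mathcal C|=k\ge1$. There are an axis $i$ and an integer $t$ such that the numbers $a,s,b$ of cubes with $z_i<t$, $z_i=t$, $z_i>t$ satisfy*
$$1\le s\le17\,k^{-1/d}\,(s+\min\{a,b\}).$$

**Proof:** Put $\alpha=17k^{-1/d}$ and suppose that the lemma fails. Then $\alpha<1$. Let $Z=z(C)$ for a uniformly random $C\in\mathcal C$. Cubes with the same value of $z$ lie in a cube of side 2. By Lemma 2.1, the entropy of $Z$ is thus at least $\ln(k/2^d)$.

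Renumber the values taken by $Z_i$ as consecutive integers, in order, so that $0$ is a median. This changes no entropy. Our assumption gives $\Pr[Z_i\ge t]\le\Pr[Z_i=t]/\alpha$ for $t>0$, and the symmetric bound for $t<0$. Summing over $t$ yields $\mathrm E|Z_i|\le1/\alpha$. By Gibbs' inequality, the entropy of $Z_i$ is at most
$$\alpha\,\mathrm E|Z_i|+\ln\sum_{t\in\mathbb Z}e^{-\alpha|t|}\le\ln(3e/\alpha).$$
Subadditivity of entropy now gives $k/2^d\le(3e/\alpha)^d$. This means $17\le6e$, which is false. □

To find a smallest cover of size $k$, we try all $i,a,s,b$ with $a+s+b=k$ that satisfy the inequality, and all sets of $s$ canonical cubes with a common value $z_i=t$. We then recurse on the uncovered points on the two sides of $x_i=t$, with budgets $a$ and $b$. For the correct guess, the two remaining parts of $\mathcal C$ are smallest covers of these subproblems.

Let $k'=\max\{a,b\}$. One level of recursion multiplies the running time by $n^{O(ds)}$. By concavity,
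$$k^{1-1/d}-(k')^{1-1/d}\ge\tfrac12k^{-1/d}(k-k')\ge s/34 .$$
So the values of $s$ along any branch add up to at most $34k^{1-1/d}$. Trying all budgets up to $k$ gives the following.

**Theorem 2.6** *There is an absolute constant $c_1$ such that, for all $d\ge2$, the $k$-center problem in $(\mathbb R^d,L_\infty)$ can be solved in time $n^{c_1dk^{1-1/d}}$.*

## 3 The Geometric Construction

In this section we turn a drawing of a constraint system into a covering instance.

The idea behind cables is visible in the plane. Let a square $B$ overlap a square $A$ and lie above and to the right of it. Their boundaries cross twice. Points near one crossing relate the abscissa of $A$ to the ordinate of $B$. Points near the other relate the ordinate of $A$ to the abscissa of $B$. A chain of such squares carries two numbers, which exchange axes at every step. In $\mathbb R^d$, we rotate $d$ numbers through the $d$ axes.

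### 3.1 Systems and Layouts

**Definition 3.1** A *system of range $N$* has variables with values in $J=\{-N,\dots,N\}$. Its constraints have the form $f(X)\ge g(Y)$, where $X\ne Y$ are variables and $f,g:J\to J$ are given by tables.

A variable can represent any nonempty set of at most $N$ objects, through a surjection from $J$. The equation $f(X)=g(Y)$ is the pair of constraints $f(X)\ge g(Y)$ and $-f(X)\ge-g(Y)$.

Call the first axis *horizontal* and the second *vertical*. A *track* is a directed polygonal curve with vertices in $\mathbb Z^d$ and axis-parallel segments, consecutive segments being perpendicular. A *ring* is a closed track.

A *cable* is a sequence of points of $\mathbb Z^d$ together with a frame $u_1=e_1$, $u_2=\pm e_2,\dots,u_d=\pm e_d$. Each step of the sequence is the sum of $u_1$ and a subset of the other frame vectors. The cable is *straight* if every step is $e_1$.

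**Definition 3.2** A *layout* draws each variable as a ring. It draws each constraint $f(X)\ge g(Y)$ in one of two ways:

- as a track from the ring of $X$ to the ring of $Y$; or
- as a track from the ring of $X$ to a point $p$ of a cable, and a track from a later point $p'$ of that cable to the ring of $Y$, where $p'_1\equiv p_1\pmod d$.

Constraints using the same cable must have different residues $p_1\bmod d$. We also require the following.

(L1) At an end on a ring, a track is horizontal and meets the interior of a vertical segment of the ring. At an end $p$ on a cable, its segment joins $p$ and $p-5u_2$ and is called a *stub*. The steps of the cable incident to $p$ equal $e_1$.

(L2) Two segments of tracks are at distance at least 5, or else are perpendicular and meet in a bend, an end or a crossing. No three segments share a point. Bends, ends and crossings are pairwise at distance at least 5.

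(L3) Segments are at distance at least 5 from all cable points, except that a stub ending at $p$ may be closer to cable points $w$ with $\langle w-p,u_2\rangle\ge0$.

(L4) Two cables are at distance at least 5, unless both are straight and they lie on different lines.

The exception in (L4) allows cables to occupy adjacent lattice lines. The *sites* of a layout are the cable points and the lattice points of the tracks other than bends. There will be one cube per site.

A *channel* is a pair $(v,u)$ of a site and a direction. A segment with direction $u$ has a channel $(v,u)$ at each of its interior lattice points. A constraint that uses a cable from $p$ to $p'$ also has a channel $(v,u_i)$ at each cable point with $p_1\le v_1<p'_1$, where $i\equiv2+v_1-p_1\pmod d$. The first of these is $(p,u_2)$ and the last is $(p'-e_1,u_1)$.

Thus each variable has a cyclic sequence of channels and each constraint has a linear one. Channels at the same site use different axes.

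### 3.2 The Point Set

Suppose that there are $k$ sites, with coordinates of absolute value at most an integer $\Delta\ge1$. Put
$$D=10N,\qquad G=10\Delta D,\qquad H=10\Delta G,\qquad\Lambda=10H .$$
We use cubes of side $\Lambda-1$. The *rest cube* $Q_v$ of a site $v$ has center $\Lambda v+o(v)$, where the offset $o(v)$ is defined in three steps.

(a) The first point $v$ of a cable has $o(v)=G\cdot(0,v_2,\dots,v_d)$. At each step of the cable, the offset changes by $-Du_i$ for each $u_i$ that occurs in the step, and by $+Du_i$ for each $u_i$ that does not.

(b) The interior sites of a stub entering a cable at $p$ have offset $o(p)$. Those of a stub leaving at $p'$ have offset $o(p')-\frac D2u_2$. All remaining sites have offset $0$.

(c) At a bend $c$ from direction $u$ to direction $u'$, add $Hu'$ to $o(c-u)$ and add $-Hu$ to $o(c+u')$. At an end $p$ on a ring segment with direction $u$, let $w=p\pm e_1$ be the neighboring site of the track. Add $H(w-p)$ to $o(p)$ and to $o(p+u)$, and add $Hu$ to $o(w)$.

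Before step (c), all offsets have norm at most $H/5$. Step (c) moves a site at most once, and perpendicularly to its segment. Hence consecutive rest cubes on a segment are separated by a gap of exactly 1. The same holds where a stub enters a cable.

The *front* and *back* facets of a channel $(v,u)$ are the facets of $Q_v$ with outer normals $u$ and $-u$. The set $S$ has three kinds of points.

**Centers and pins.** Each site $v$ has a *center* $\Lambda v$. For each $i\ge2$ it has two *pins*
$$\Lambda v+\Big(o_i(v)\pm\big(\tfrac{\Lambda-1}2-N\big)\Big)e_i .$$

**Links.** Let $(v,u)$ and $(v',u')$ be consecutive channels. The front facet of the first and the back facet of the second are called *active*. We choose a *base point* $b$ and add one point for each integer $t\in[-N-1,N]$.

- If $u=u'$, then $b$ is the point of the first active facet on the line $\Lambda v+\mathbb Ru$. The points are $b+(t+1)u$.
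- If $u\ne u'$, then $b$ lies on both active facets, and the points are $b+(t+1)u+tu'$. If $v,v'$ are cable points, $b$ is the center of the corresponding $(d-2)$-face of the box $Q_v\cap Q_{v'}$. Otherwise the other $d-2$ coordinates of $b$ are those of $\Lambda v$.

**Taps.** Consider an end $p$ on a ring, with $u$ and $w$ as in (c), and let $(w,u'')$ be the channel at $w$. The active facets are the front facet of $(p,u)$, the back facet of $(p+u,u)$, and the facet of $Q_w$ with outer normal $p-w$. The base point $b$ lies on the first and third of them, and its other coordinates are those of $\Lambda p$. We add the points
$$b+(t+\tfrac12)u+h(t)u''\qquad(t\in J).$$
Here $h=f$ at the start of the constraint $f(X)\ge g(Y)$, and $h=g$ at its end.

### 3.3 Correctness

The next two lemmas are proved in the appendix.

**Lemma 3.3** *A cover of $S$ by at most $k$ cubes of side $\Lambda-1$ has exactly one cube $C_v=Q_v+\xi(v)$ containing each center $\Lambda v$, and no other cubes. Moreover, $|\xi_i(v)|\le N$ for all $i\ge2$.*

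**Lemma 3.4** *Consider a link or tap with base point $b$.*

*(i) For each of its sites $v$, the point $b$ lies at depth at least $3N$ inside the halfspace of every non-active facet of $Q_v$.*

*(ii) In a cover as in Lemma 3.3, its points lie in no cube of any other site.*

**Theorem 3.5** *The set $S$ can be covered by $k$ cubes of side $\Lambda-1$ if and only if the system is satisfiable. It has $O(dkN)$ points, with coordinates in $\frac12\mathbb Z$, each at distance less than $\Lambda=10^4\Delta^2N$ from a center.*

**Proof:** The second sentence follows from the construction.

Suppose that a cover exists. Define the *value* of a channel $(v,u)$ as $\langle\xi(v),u\rangle$. The first cube of a link contains its point $t$ only if the first value is at least $t+1$. The second cube contains it only if the second value is at most $t$. By Lemma 3.4(ii), for each integer $t\in[-N-1,N]$,

$(*)$ if a channel has value less than $t+1$, then the next has value at most $t$.

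Every ring has a channel that is not horizontal. Its value $z$ lies in $[-N,N]$ by Lemma 3.3. Applying $(*)$ around the ring with $t=\lfloor z\rfloor$ shows that all values on the ring are at most $\lfloor z\rfloor$, so $z$ is an integer. If some value were less than $z$, then $(*)$ with $t=z-1$ would give $z\le z-1$. So all channels of the ring have the same value, and we assign it to the variable.

Now consider a constraint $f(X)\ge g(Y)$. At its first tap, the point with $t=X$ lies in the gap between the two ring cubes. The third cube must cover it, so the first channel of the constraint has value at most $f(X)$. In the same way, the last channel has value at least $g(Y)$. By $(*)$, we get $f(X)\ge g(Y)$.

Conversely, take a satisfying assignment. Give each ring channel the value of its variable, and each channel of $f(X)\ge g(Y)$ the value $f(X)$. Set all unused coordinates of $\xi$ to zero. Every cube moves by at most $N$, so the centers and pins are covered.

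The points of a link or tap are within $N+1$ of its base point. By Lemma 3.4(i), only an active facet can exclude them from one of its cubes. In a link with common value $z$, the first cube covers the points with $t<z$ and the second covers the others. In a tap, the ring cubes cover all points except the one indexed by the value of the ring. The third cube covers that point, where at the last tap we use $f(X)\ge g(Y)$. □

## 4 The Lower Bound in a Strip

We fill the strip with cables, except for a free lane of constant width. The lane moves back and forth across the strip, and each cable is read when the lane passes it. A cable only ensures that its numbers do not increase, so we add a checksum to keep them constant.

Let $W=W(d)$ be a sufficiently large integer and let $l>W+3$. A *register* is a pair $(j,a)$ with $1\le j\le l-W-2$ and $a\in\{1,\dots,l-2\}^{d-2}$. Each register holds $d$ *words*, so the number of words is
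$$K=d\,(l-W-2)(l-2)^{d-2}.$$

Let $\Phi$ be a $q$-CNF formula with $\nu$ variables. We may assume that $qK$ divides $\nu$. Give each word $\beta=\nu/K$ of the variables, and split these into $q$ equal *blocks*. Let $B_1,\dots,B_T$ be all unions of $q$ blocks, where $T=\binom{qK}q\ge2$. Each $B_s$ has $\beta$ variables, and each clause lies in some $B_s$.

**The system.** There are $T$ *sweeps*. Odd sweeps visit the registers in decreasing lexicographic order, and even sweeps in increasing order. A visit to a register is a *stage*. It consists of $d$ *steps*, one for each word of the register.

Put $P_1=\lceil\sqrt{K2^\beta}\rceil$, $P_2=P_1+1$ and $N=P_2^2$. Put $\gamma_1=1$, $\gamma_T=-1$, and $\gamma_s=0$ otherwise. The step for word $i$ in sweep $s$ has four variables.

1. A variable $Z_{s,i}\in\{0,\dots,2^\beta-1\}$, read as an assignment to word $i$. For $s<T$ we require $Z_{s,i}\ge Z_{s+1,i}$.
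2. A variable ranging over the assignments to $B_s$ that satisfy all clauses lying in $B_s$. It must agree with $Z_{s,i}$ on their common Boolean variables, and must equal its counterpart in the preceding step of the same sweep. If there is no such assignment, we reject $\Phi$.
3. For each $P\in\{P_1,P_2\}$, a variable $(\sigma,\sigma')\in\mathbb Z_P^2$. We require that $\sigma'-\sigma\equiv\gamma_sZ_{s,i}\pmod P$, and that $\sigma$ equals the $\sigma'$ of the preceding step. In the very first step $\sigma=0$, and in the very last $\sigma'=0$.

Each variable has at most $N$ possible values. Each condition either restricts one variable or compares functions of two variables. So this is a system of range $N$.

**Lemma 4.1** *The system is satisfiable if and only if $\Phi$ is.*

**Proof:** A satisfying assignment of $\Phi$, repeated in every sweep, extends to a solution. Conversely, in any solution the sum $\sum_i(Z_{1,i}-Z_{T,i})$ has nonnegative terms and is less than $K2^\beta$. It is also divisible by $P_1P_2\ge K2^\beta$. Hence it is zero, and $Z_{s,i}$ does not depend on $s$. The resulting assignment satisfies the clauses in every $B_s$. □

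**Lemma 4.2** *The system has a layout that depends only on $d,l,q$, and whose sites lie in $\mathbb Z\times\{1,\dots,l-2\}^{d-1}$.*

**Proof:** The stages occupy long, well-separated intervals of the first axis, in order. After an odd sweep has visited register $(j,a)$, its $d$ inequalities from item 1 travel in a straight cable on the line $\mathbb R\times\{(j+W,a)\}$, with $u_2=e_2$. After an even sweep they travel on $\mathbb R\times\{(j,a)\}$, with $u_2=-e_2$. The cable ends in the next stage of the same register.

By the order of the visits, two cables on the same line never share a stage, so (L4) holds. Moreover, no cable enters the lane $j<x_2<j+W$ during a stage of $(j,a)$. All stubs of the stage point into this lane. We place the stubs of the $r$-th word at abscissas congruent to $r$ modulo $d$.

Every other constraint joins variables of one stage or of two consecutive stages, and each stage is involved in $O(d)$ constraints. In the plane $(x_3,\dots,x_d)=a$, draw the $4d$ rings of the stage as rectangles, side by side, from height $j+10$ to height $j+W-10$. Give each open track a height in $[j+20,j+W-20]$ that is a multiple of 5, and that is used by no other track sharing a stage with it. This is possible if $W$ is a large multiple of $d$.

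A track between two rings runs horizontally at its height and crosses the rings in between. If it must change planes, it does so between the two stages, at the same height. A shift shorter than 5 is made as two longer shifts separated by a horizontal run.

A track between a cable and a ring consists of the stub, a horizontal segment of length 5, a vertical segment to its own height, and a horizontal segment to the ring. The first three segments use an interval of abscissas reserved for this track. If all vertical segments have abscissas at least 5 apart, then (L1)–(L3) hold. □

Apply Theorem 3.5 with $\Delta\ge l$. Every coordinate other than the first lies in $(0,(l-1)\Lambda)$, and $(l-1)\Lambda\le l(\Lambda-1)$. After scaling the cubes to unit size, the points lie in a strip of width $l$.

For fixed $d,l,q$, the number $k$ is constant and $n=O(2^{\nu/K})$. The instance is built in time $2^{\nu/K}\nu^{O(1)}$. An $F(k)\,n^{K-1}$-time algorithm would therefore solve $q$-SAT in time $2^{(1-1/K)\nu}\nu^{O(1)}$. Since $K$ does not depend on $q$, this contradicts SETH. Setting $c_d=W+3$, we obtain the following.

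**Theorem 4.3** *Assume SETH. For every $d\ge2$ there is a constant $c_d$ such that, for every integer $l>c_d$ and every function $F$, no algorithm decides in time $F(k)\,n^{d(l-c_d)^{d-1}}$ whether $n$ points in a strip of width $l$ in $\mathbb R^d$ can be covered by $k$ unit cubes.*

**Remark 4.4** In these instances $k$ grows with $q$ while $l$ stays fixed. The theorem thus gives no explicit lower bound on the coefficient of $\sqrt k$ in Remark 2.4, and we do not determine that coefficient.

## 5 The Lower Bound in $\mathbb R^d$

A cable carries $d$ numbers per cube. Routing it along one axis at a time would cost a factor $d$ in length and cancel this gain. We therefore let cables move along all axes at once.

Let $d\ge3$, $R=2^{d-1}$ and $m=2^h$. We use a Beneš network whose nodes, called *boxes*, are the pairs $(a,t)$ with $a\in\{0,\dots,m-1\}^{d-1}$ and $0\le t\le2h$. *Digit $j$* of $a$ is the vector of the $j$-th bits of its coordinates, so a digit has $R$ possible values. An edge joins $(a,t)$ to $(a',t+1)$ if $a$ and $a'$ agree outside digit $j_t=\min\{t,2h-1-t\}$. The following property is classical [2]; the appendix includes a proof.

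**Lemma 5.1** *Suppose that paths are requested from boxes in layer $0$ to boxes in layer $2h$, with at most $Rc$ starting and at most $Rc$ ending at any box, for an integer $c$. They can be routed in polynomial time with at most $c$ paths on each edge.*

**The system.** By sparsification [12] and the standard reduction of occurrences [18], ETH gives a constant $\delta>0$ with the following property. No $2^{\delta\nu}\nu^{O(1)}$-time algorithm decides 3-CNF formulas with $\nu$ variables in which each variable occurs at most four times.

Given such a formula $\Phi$, spread its clauses evenly over layer $0$ and its variables evenly over layer $2h$. Request a path from each clause to each of its variables. A box has at most $12\nu/m^{d-1}+4$ requests. So Lemma 5.1 applies with $c=\lfloor d/2\rfloor\beta$, for an integer
$$\beta\le\frac{36\,\nu}{dRm^{d-1}}+2 .$$

Split the paths on each edge into $\lfloor d/2\rfloor$ *packets* of at most $\beta$ paths. A packet has one system variable in each of the two boxes of its edge. Both range over the satisfying assignments of the clauses of its paths, and they must be equal. If there is no such assignment, we reject $\Phi$. Any two system variables in the same box must agree on their common Boolean variables. The range is $N=8^\beta$, and each edge carries at most $d$ constraints.

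A satisfying assignment of $\Phi$ gives a solution. Conversely, in a solution each path carries one satisfying assignment of its clause. The paths of a clause agree because they start in the same box. The paths of a variable agree on that variable because they end in the same box. So the system is satisfiable exactly when $\Phi$ is.

**Lemma 5.2** *Let $P=40040$. If $m$ is large enough in terms of $d$, the system has a layout that depends only on $d$ and $m$, and has $k\le3PRm^d$ sites.*

**Proof:** Box $(a,t)$ occupies the cross-section $Pa+[0,P)^{d-1}$ over an interval of the first axis. This interval is common to layer $t$, and its length depends only on $d$. The gap between layers $t$ and $t+1$ has length $P2^{j_t}$. The *slots* of a box are the $1000^{d-1}$ points of $\{40,80,\dots,P-40\}^{d-1}$, in coordinates relative to the box.

*Cables.* For each $\tau\in\{-1,0,1\}^{d-1}$ we choose a slot $p_\tau$. We require that, for all $\tau\ne\tau'$ and all integers $s$, the points $p_\tau+s\tau$ and $p_{\tau'}+s\tau'$ are at distance at least 20 modulo $P$. A greedy choice succeeds, since each earlier $\tau'$ excludes at most $P$ slots and
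$$P\,3^{d-1}\le(3\sqrt P)^{d-1}<1000^{d-1}.$$

An edge from $(a,t)$ to $(a',t+1)$ has $a'-a=2^{j_t}\tau$ for one such $\tau$. Its cable runs horizontally in slot $p_\tau$ through the last third of the first box. It then makes $P2^{j_t}$ steps $(1,\tau)$, and runs horizontally in slot $p_\tau$ through the first third of the second box. Its frame follows the signs of $\tau$. By the choice of slots, distinct cables are at distance at least 5.

*Boxes.* A box has at most $dR$ rings and at most $(dR)^2+2dR\le32^{d-1}$ open tracks. So each open track can be given a private slot, different from all $p_\tau$.

Fix a simple closed axis-parallel curve $\Gamma\subset[0,P-20]^{d-1}$, with vertex coordinates divisible by 20, that passes vertically through every slot. For example, let it snake up and down the columns of slots and return at height 0. To *sidestep* a slot, replace the piece of $\Gamma$ of length 20 centered there by three segments, the middle one displaced by $10e_3$.

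Draw each ring in its own hyperplane $x_1=\text{const}$, as a copy of $\Gamma$ that sidesteps all slots except those of its own tracks. A track between two rings is one horizontal segment in its slot.

A track between a cable and a ring, traced from the cable, begins with a stub at an abscissa of the required residue. A horizontal segment of length 5 comes next. The track then follows $\Gamma$ away from the cable, sidestepping slots, until it reaches its own slot. From there it runs horizontally to the ring. We keep all these hyperplanes at least 5 apart from one another and from the ends of the box. Then (L1)–(L3) hold.

The boxes contain $O_d(m^{d-1}\log m)$ sites in total. The gaps contain at most $Rm^{d-1}\sum_tP2^{j_t}\le2PRm^d$ sites. □

Apply Theorem 3.5 and put $\epsilon=1/(2\Lambda)$. If $\Phi$ is satisfiable, the optimal side is at most $\Lambda-1$. Otherwise it is at least $\Lambda-\frac12$, since all coordinates lie in $\frac12\mathbb Z$. A $(1+\epsilon)$-approximation distinguishes the two cases.

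For fixed $d$ and $m$, the number $k$ is constant, and both $n$ and $1/\epsilon$ are $O(8^\beta)$. Since $k^{1-1/d}\le3PRm^{d-1}$,
$$(n/\epsilon)^{c_0dk^{1-1/d}}=O\big(2^{648Pc_0\nu}\big).$$
Set $c_0=\delta/(1296P)$, which does not depend on $d$. Then choose $m$ so large that the construction, and any given polynomial in $n$, take time $2^{\delta\nu/2}\nu^{O(1)}$. This proves the following.

**Theorem 5.3** *Assume ETH. There is an absolute constant $c_0>0$ such that, for every $d\ge3$ and every function $F$, no algorithm computes, for a given $\epsilon\in(0,1)$, a $(1+\epsilon)$-approximate $k$-center in $(\mathbb R^d,L_\infty)$ in time*
$$F(k)\,(n/\epsilon)^{c_0dk^{1-1/d}}\,n^{O(1)} .$$
*In particular, no exact algorithm runs in time $F(k)\,n^{c_0dk^{1-1/d}+O(1)}$.*

## A Appendix: Proofs of Lemmata

**Proof of Lemma 3.3.** The $k$ centers are pairwise at distance at least $\Lambda$, so each cube contains exactly one of them. In particular,

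$(**)$ every point of $C_v$ is at distance less than $\Lambda$ from $\Lambda v$.

We claim that $o_i(v+e_i)\ge o_i(v)$ whenever $i\ge2$ and both $v$ and $v+e_i$ are sites. By (L1)–(L4) there are three cases.

- The sites are consecutive interior points of a segment. Then the two values are equal.
- They are a cable point and the adjacent site of its stub. Then the difference is $0$ or $D/2$.
- They lie on two straight cables. A cable has at most $2\Delta$ steps, so the difference is at least $G-4\Delta D>0$.

Fix $i\ge2$. By $(**)$, the lower pin of $v$ on axis $i$ can lie only in $C_v$ or $C_{v-e_i}$. If the latter cube exists, it contains its own lower pin, by induction on $v_i$. By the claim, the two pins are at least $\Lambda$ apart. So $C_v$ contains the lower pin of $v$. By symmetry it contains the upper pin, and hence $|\xi_i(v)|\le N$. □

**Proof of Lemma 3.4.** Recall that all points of a link or tap are within $N+1$ of $b$. In part (i), facets that we do not mention are at distance at least $H$ from $b$.

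*A link with $u=u'$.* Its points lie on the open segment between $\Lambda v$ and $\Lambda v'$. Part (i) is immediate, and (ii) follows from $(**)$.

*A link at a bend $c$.* Here $v=c-u$ and $v'=c+u'$. By step (c), each of the two rest cubes extends past the active facet of the other by at least $H-1-2H/5\ge3N$. This gives (i). By $(**)$, only the cubes of $v$, $v'$, $c$ and $c-u+u'$ could contain a point of the link. The last two are not sites.

*A tap.* By step (c), $Q_p$ and $Q_{p+u}$ extend $H-1$ past the active facet of $Q_w$, and $Q_w$ extends $H$ past $b$ in direction $u$. This gives (i). By $(**)$, the only other candidate for (ii) is $w+u$, which is not a site.

*A link leaving a cable at $p'$.* Here $v=p'-e_1$ and $v'=p'-u_2$. The cube $Q_{v'}$ extends $D-1$ past $b$ in direction $-e_1$. The cube $Q_v$ extends $D/2-1$ past $b$ in direction $-u_2$. This gives (i).

By $(**)$, the other candidates for (ii) are $v-u_2$, which is not a site, and $p'$. The point $b$ is at vertical distance $D/2+1>2N+1$ from $Q_{p'}$. So Lemma 3.3 excludes $C_{p'}$.

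*A link inside a cable.* The cube $Q_{v'}$ is obtained from $Q_v$ by moving it by $D$ or $\Lambda-D$ in each direction $u_i$. So every side of the box $Q_v\cap Q_{v'}$ has length at least $D-1$. Its facets with normals $u_i$ lie on $\partial Q_v$ and are at least $D$ from the corresponding facets of $Q_{v'}$. The symmetric statement holds for the normals $-u_i$. Hence $b$ has depth at least $(D-1)/2\ge3N$ for all non-active facets, which is (i).

Suppose that a third cube $C_w$ contains a point of the link. By $(**)$, $w$ is within distance 1 of both $v$ and $v'$. So $w_1\in\{v_1,v'_1\}$, and $w$ is not on this cable. By Lemma 3.3, $Q_w$ comes within $2N+1$ of $b$ on each axis $i\ge2$. By (L3), either $w$ is on another cable, or $w$ is the stub site next to a cable point $p$ with $p_2=v_2$. We distinguish three cases.

- The point $w$, or the point $p$, lies on another cable. By (L4), both cables are straight and lie on different lines. So $w_i\ne v_i$ for some $i\ge2$, where we can take $i\ge3$ if $w$ is a stub site. On axis $i$, the gap between $Q_w$ and $Q_v$ is at least $G-4\Delta D>2N+1$. Since $b\in Q_v$, this is a contradiction.
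- We have $p=v$. Then $Q_w$ is at vertical distance more than $D$ from $Q_{v'}$, which contains $b$. This is again a contradiction.
- We have $p=v'$. Then the constraint with residue $v'_1\bmod d$ enters or leaves the cable at $v'$. So no link inside the cable leads to $(v',u_2)$, and the facet of $Q_{v'}$ with normal $-u_2$ is not active. By (i), $b$ is at least $3N$ inside this facet, while $Q_w$ lies outside it. This contradiction proves (ii). □

**Proof of Lemma 5.1.** We use induction on $h$. The case $h=0$ is trivial.

The requests form a bipartite multigraph of maximum degree at most $Rc$. By König's theorem it has a proper edge coloring with $Rc$ colors. Merging colors gives a coloring with $R$ colors in which each color appears at most $c$ times at each box. Identify the colors with the values of digit $0$.

Send each request through boxes whose digit $0$, in layers $1,\dots,2h-1$, equals its color. This fixes its first and last edges, and each such edge receives at most $c$ paths. The boxes of one color form a network with $h-1$ digits, in which at most $Rc$ requests start, and at most $Rc$ end, at any box. The induction hypothesis applies to each of these networks. □
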